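\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\def\wt{\widetilde}\def\wh{\widehat}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\tr{\operatorname{tr}}\def\Cov{\operatorname{Cov}}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}\def\bff{\mathbf f}
\def\bg{\mathbf g}\def\be{\mathbf e}\def\bL{\mathbf L}\def\bH{\mathbf H}
\def\bve{\boldsymbol\varepsilon}

\begin{document}
\title{Detecting and Dating Structural Changes in Gaussian Transformed Factor Models with Arbitrary Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies structural changes in a $p$-dimensional transformed factor model observed for $T$ periods. Each regime is a stationary Gaussian process, and the idiosyncratic term may have any scale and any serial dependence. We prove a self-normalized inequality that holds, with an absolute constant, for all linear combinations of such a process at once. For a fixed lag order and error level, it gives a polynomial-time procedure that isolates an unknown number of changes when $\ell\delta^2\gtrsim p+\log(T/\ell)$. Here $\ell$ is the regime length, and $\delta$ is an affine-invariant jump size measured along combinations with bounded spectral density. The condition is necessary even for independent observations. We then consider one interior change in a fixed factor process with bounded spectrum. If the idiosyncratic term is independent of the factors, loads on a complementary subspace and continues through the change, then $p=o(T)$ suffices to recover the changing factor components and to match the date chosen by an oracle who observes the factors. The dating error is $O_p(1)$. If the idiosyncratic process can be replaced at the change by a dependent copy of itself, every estimator has worst-case error at least of order $p^2/T$ for $\sqrt T\lesssim p\le T$.
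\end{abstract}

\section{Introduction}

The dynamics of a large panel of time series can often be summarized by a few linear combinations. \cite{BT77} and \cite{TT89} found such combinations by canonical correlation analysis, and \cite{GT19} developed this approach into the transformed factor model. In that model an unknown nonsingular transformation splits the observations into dynamic factors and white noise. The factors need not account for much of the variance, since it is the whiteness of the noise that identifies them.

Most work on structural change in factor models identifies the factors by their size. \cite{BCF18} treat multiple changes with pervasive factors and weakly dependent errors, and \cite{DBH23} obtain a bounded dating error. \cite{GM26} prove consistency for general errors that are negligible on the scale of the pervasive factors. \cite{LZ22} work with serially uncorrelated errors. The starting point of the present paper is \cite{JHG26}, who estimate one change in a transformed factor model from ratios of lagged canonical correlations. Their consistency statement for the break fraction assumes white idiosyncratic components, strong mixing, known factor numbers and $p=o(T^{1/2})$. They leave open the treatment of multiple changes and of serially dependent idiosyncratic components.

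For independent observations, the limits of covariance change detection are understood. \cite{WYR21} showed that regime lengths of order $p$, up to a logarithm, are necessary and sufficient for changes of fixed size. \cite{PCV23} obtained the multiscale form of this condition. Extensions to time series, such as \cite{ZC23}, assume that the dependence decays, as does the asymptotic theory of self-normalized tests in \cite{SZ10}.

Dropping both the dominance of the factors and the weak dependence of the noise creates a specific difficulty. The unknown transformation forces a search over all linear combinations of the series. If the noise consists of slow sinusoids, its combinations can approximate every polynomial of degree up to a multiple of $p$. Some combination then has almost all of its energy in one half of the sample, although nothing has changed. A union bound over a net of directions pays for the condition number of the sample covariance matrix, which can be arbitrarily large. Sample splitting is unavailable, because one half of the sample may determine the other.

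This paper resolves the two open problems for Gaussian data. There are three contributions. First, we show that the search over all linear combinations costs only a constant factor more under arbitrary stationary dependence than under independence (Theorem~\ref{t1}). As a result, multiple changes can be isolated in polynomial time under the minimax condition for independent data, without knowing the factor numbers (Theorems~\ref{t2} and~\ref{t3}). Each change only has to be visible in one unknown combination with bounded spectral density. Second, we show that a change can itself identify the factors it affects. For one fixed interior change, with independent noise that loads on a complementary subspace and continues through the change, we recover the changing components and date the change as an oracle would, whenever $p=o(T)$ (Theorem~\ref{t4}). Third, we show that the continuation of the noise matters. Without it, a bounded dating error is impossible when $\sqrt T\ll p\le T$, even if the law of the noise is unchanged (Theorem~\ref{t5}). Since \cite{JHG26} allow non-Gaussian data, our assumptions do not contain theirs.

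Section~\ref{s2} describes the model and the procedures, Section~\ref{s3} states the results, and Section~\ref{s4} concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The column space of $A$ is $\mathcal M(A)$, and $\preceq$ is the positive semidefinite order. For a symmetric matrix $A$, $\min(A,\lambda)$ is obtained by capping its eigenvalues at $\lambda$. Intervals of time consist of integers.

\section{Methodology}\label{s2}
\subsection{Model framework}
Let $0=k_0<k_1<\dots<k_{K+1}=T$, where $K\ge0$ and the dates are unknown. We observe the $p$-dimensional series
\begin{equation}\label{model}
\by_t=\by_t^{(i)}=\wt\bL_1^{(i)}\bff_t^{(i)}+\wt\bL_2^{(i)}\bve_t^{(i)},\qquad k_{i-1}<t\le k_i,
\end{equation}
with factors $\bff_t^{(i)}\in\R^{r_i}$ and idiosyncratic components $\bve_t^{(i)}$. For a lag order $m\ge0$, put
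\[
\bx_t=(\by_t^\top,\dots,\by_{t-m}^\top)^\top\in\R^q,\qquad q=(m+1)p,
\]
and define $\bx_t^{(i)}$ from $\by^{(i)}$ in the same way. For $u\in\R^q$, let $v_i(u)$ be the variance of $u^\top\bx_t^{(i)}$, and let
\[
b_i(u)=\sup_{n\ge1}\|\Cov(u^\top\bx_1^{(i)},\dots,u^\top\bx_n^{(i)})\|_2\in[0,\infty].
\]
When $b_i(u)$ is finite, it is $2\pi$ times the essential supremum of the spectral density. The size and the spacing of the $j$th change are
\[
\delta_j=\sup\{|v_{j+1}(u)-v_j(u)|:\ b_j(u)\le1,\ b_{j+1}(u)\le1\},\qquad
\ell_j=\min(k_j-k_{j-1},\,k_{j+1}-k_j).
\]
The size $\delta_j$ lies in $[0,1]$ and is invariant under nonsingular transformations of $\by_t$.

Two cases illustrate the definition. If a matrix $U^\top$ annihilates the idiosyncratic loadings of both regimes, then $\delta_j$ is at least the size of the change in $U^\top\by_t$, whatever the noise does. If the noise is white and independent of nondegenerate stationary VAR factors, then $b_i\le Bv_i$ for a constant $B$ depending only on $m$ and the factors. In that case, with $\Sigma_i=\Cov(\bx_t^{(i)})$ nonsingular,
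\[
\delta_j\ge B^{-1}\|(\Sigma_j+\Sigma_{j+1})^{-1/2}(\Sigma_{j+1}-\Sigma_j)(\Sigma_j+\Sigma_{j+1})^{-1/2}\|_2 .
\]
The canonical correlation matrix of \cite{JHG26} is a function of $\Sigma_i$, so every change in that matrix then has positive size.

\subsection{Estimation of the change points}
Fix integers $a$ and $n,s\ge1$. We compare the windows $(a,a+2n]$ and $(a+4n,a+6n]$. For a scalar series $w$, form the symmetric matrices
\[
\bH_1=n^{-1/2}(w_{a+i+j})_{i,j=1}^n,\qquad \bH_2=n^{-1/2}(w_{a+4n+i+j})_{i,j=1}^n,\qquad \bH=\mathrm{Diag}[\bH_1,\bH_2].
\]
These are the trajectory matrices of singular spectrum analysis \citep{BK86}. The matrix $\bH_i^2$ is the sample covariance matrix of $n$ overlapping stretches of length $n$. Define the contrast
\[
Q(w)=\tr\bH_2^2-\tr\bH_1^2=\sum_t\phi_tw_t^2 .
\]
The weights $\phi_t$ are triangular on each window, negative on the first and positive on the second, and $|\phi_t|\le1$. We write $D=\mathrm{diag}(\phi_t)_{a<t\le a+6n}$ and $Q(w,w')=w^\top Dw'$.

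The contrast is normalized by a function of the eigenvalues of $\bH^2$. For $X\succeq0$, let
\[
\|X\|_{(s)}=\max_{W\in\mathcal W}\tr(WX),\qquad \mathcal W=\{W:\ 0\preceq W\preceq I,\ \|W\|_F^2\le s\},
\]
and put $N(w)=\|\bH^2\|_{(s)}$. Then $N^{1/2}$ is a seminorm in $w$, and
\begin{equation}\label{Nb}
\min\{1,\sqrt{s/(2n)}\}\tr\bH^2\le N(w)\le\min\{\tr\bH^2,\ \sqrt s\,\|\bH^2\|_F\},\qquad \tr\bH^2=\sum_t|\phi_t|w_t^2 .
\end{equation}
For unit white noise and $s\ll n$, $N$ is of order $\sqrt{sn}$, far below the energy $\tr\bH^2$. For a sum of a few sinusoids, $\bH$ has low rank and $N$ equals the energy. Thus $N$ discounts series with few effective degrees of freedom. Our criterion is
\begin{equation}\label{S}
S=\max_{u\in\R^q}\frac{|Q(u^\top\bx)|}{N(u^\top\bx)},\qquad 0/0=0.
\end{equation}

For computation we use a relaxation. Hold the data fixed, and let $\E_M$ denote expectation over $u\sim\mathcal N(0,M)$. Both $\E_MQ$ and $\E_M\bH^2$ are linear in $M$. Hence
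\[
\wh S=\max\{|\E_MQ|:\ M\succeq0,\ \|\E_M\bH^2\|_{(s)}\le1\}
\]
is obtained from two semidefinite programs, one for each sign. Lemma~\ref{l1} shows that $S\le\wh S\le8S$. Both statistics are invariant under nonsingular transformations of the data.

Algorithm~\ref{A1} scans over locations and scales. It retains the shortest significant intervals, as in \cite{F24}. The constant $C_0$ is the absolute constant of Theorem~\ref{t1}.

\begin{algorithm}[ht]
\caption{Isolation of multiple changes}\label{A1}
\KwIn{Data, lag order $m$, level $\alpha\in(0,1)$}
For each power of two $n\ge q$ and each $a\in\{n,2n,\dots\}$ with $a+6n\le T$, compute $\wh S$ with $s=s_n=q+\lceil2\log\{T/(\alpha n)\}\rceil$\;
Mark the interval $(a-n,a+6n]$ if $\wh S>8C_0$\;
Select a shortest marked interval, and unmark every interval that meets it, including itself. Repeat until no marked interval remains\;
\KwOut{The selected intervals and their number $\wh K$}
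\end{algorithm}

\subsection{Estimation of the factors and refinement of the date}
Now suppose there is one change, lying in $[\gamma T,(1-\gamma)T]$. Algorithm~\ref{A2} first extracts changing combinations from two windows on either side of it. These combinations can contain noise that is explosive between the windows. A regression on the whole stretch removes that noise. The windows are placed at random, so that the change falls at a typical point of what remains.

\begin{algorithm}[ht]
\caption{Factor recovery and dating}\label{A2}
\KwIn{Data, lag order $m$, trimming constant $\gamma\in(0,1/2)$}
Run Algorithm~\ref{A1} with $\alpha=1/T$, and let $\wt k$ be the right endpoint of the first selected interval\;
Set $n=\lfloor\gamma T/5\rfloor$ and $s=q+\lceil\log T\rceil$. Draw $\kappa$ uniformly from $[2n,3n)$ and set $a=\wt k-\kappa$. Let $V=\{(u^\top\bx_t)_{a<t\le a+6n}:u\in\R^q\}$\;
For $j=1,2,\dots$, choose $w_j\in V_j=\{w\in V:Q(w,w_i)=0\text{ for }i<j\}$ whose ratio $\rho_j=|Q(w_j)|/N(w_j)$ is at least $1/16$ of the maximum over $V_j$. Stop at the first $j$ with $\rho_j\le(n/s)^{1/4}$, and set $\wh d=j-1$\;
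Project $Dw_1,\dots,Dw_{\wh d}$ orthogonally onto $V$. Let $\wh\bg_t\in\R^{\wh d}$ collect the values of these projections at time $t$\;
Put $\wh\Gamma=(2n)^{-1}\sum_t|\phi_t|\wh\bg_t\wh\bg_t^\top$, $\wh\Delta=n^{-1}\sum_t\phi_t\wh\bg_t\wh\bg_t^\top$ and $\wh\psi_t=\wh\bg_t^\top\wh\Gamma^{-1}\wh\Delta\wh\Gamma^{-1}\wh\bg_t-\tr(\wh\Gamma^{-1}\wh\Delta)$\;
\KwOut{$\wh d$, the series $\wh\bg_t$, and a minimizer $\wh k$ of $\sum_{t=a+1}^k\wh\psi_t$ over $a<k\le a+6n$}
\end{algorithm}

In line 3 we solve the relaxation on $V_j$, draw $T$ vectors from the resulting Gaussian law, and keep the one with the largest ratio. By Lemma~\ref{l1} this succeeds with probability at least $1-e^{-cT}$. The choice of $u$ uses only the contents of the two windows. If any step is undefined, the output is arbitrary.

\section{Theoretical Properties}\label{s3}
Detection and isolation need only the first of the following assumptions.

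\begin{assumption}\label{a1}
For each $i$, the process $\{(\bff_t^{(i)},\bve_t^{(i)}):t\in\mathbb Z\}$ is centered, stationary and Gaussian.
\end{assumption}

\begin{assumption}\label{a2}
There is one change, with $\gamma T\le k_1\le(1-\gamma)T$, and $\gamma$ and $m$ are fixed. Moreover:

\noindent(a) Both regimes have the same idiosyncratic term $\wt\bL_2\bve_t$, and $\bve$ is independent of $(\bff^{(1)},\bff^{(2)})$.

\noindent(b) $\wt\bL_1^{(i)}=\bL B_i$, where $\bL$ is $p\times r$ of rank $r$ and $\mathcal M(\bL)\cap\mathcal M(\wt\bL_2)=\{0\}$.

\noindent(c) The pair $(\bff^{(1)},\bff^{(2)})$ is jointly stationary and Gaussian with bounded spectral density. Its law, $r$, $B_1$ and $B_2$ do not depend on $T$.

\noindent(d) Let $\Gamma_i$ be the covariance matrix of the vector that stacks $B_i\bff_t^{(i)},\dots,B_i\bff_{t-m}^{(i)}$. Then $\Gamma=(\Gamma_1+\Gamma_2)/2$ is nonsingular, and $\Delta=\Gamma_2-\Gamma_1$ has rank $d\ge1$.
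\end{assumption}

Assumption~\ref{a1} allows long memory, roots arbitrarily close to the unit circle and nonergodic components. It places no restriction on the loadings or on the dependence between regimes. Assumption~\ref{a2} allows the factor loadings, numbers and dynamics to change, while $\bL$, $\wt\bL_2$ and the law of $\bve$ may vary freely with $T$. The factors need not be serially correlated, so independent white noise along $\mathcal M(\bL)$ can be counted among them. The decomposition into a stationary part and a changing part is the one sought in stationary subspace analysis \citep{vB09}.

\begin{theorem}\label{t1}
There is an absolute constant $C_0$ with the following property. For every centered stationary Gaussian process $\bx_t$ in $\R^q$, every $a$, every $n\ge1$ and every integer $s\ge q$,
\[
\P\big\{|Q(u^\top\bx)|\le C_0\,N(u^\top\bx)\ \text{ for all }u\in\R^q\big\}\ge1-e^{-s}.
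\]
\end{theorem}

The main step is Lemma~\ref{l2}. It shows that the Hanson--Wright inequality survives a data-dependent random choice of direction, at the cost of a factor $C^q$ in the failure probability. No condition number enters.

\begin{remark}\rm
Stationarity alone would not suffice. Let a process alternate between two Gaussian regimes every $T$ periods, with a uniformly random phase. It is stationary, but a sample of length $T$ is a mixture of samples with at most one change, at a uniformly distributed date.
\end{remark}

\begin{theorem}\label{t2}
Suppose that Assumption~\ref{a1} holds. There is an absolute constant $C$ such that the following statements hold for Algorithm~\ref{A1}.

\noindent(i) With probability at least $1-\alpha$, every selected interval contains a change point. In particular, $\wh K\le K$.

\noindent(ii) Suppose that
\begin{equation}\label{snr}
\ell_j\delta_j^2\ge C\Big(q+\log\frac{T}{\alpha\ell_j}\Big),\qquad j=1,\dots,K.
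\end{equation}
Then, with probability at least $1-2\alpha$, $\wh K=K$, and for each $j$ the $j$th selected interval from the left contains $k_j$ and has length at most $C\delta_j^{-2}\{q+\log(T\delta_j^2/\alpha)\}$.
\end{theorem}

For fixed $m$ and $\alpha$, condition \eqref{snr} is optimal up to a constant. The next result records this. Its proof is the standard second-moment argument for a spiked covariance matrix; compare \cite{WYR21} and \cite{PCV23}.

\begin{theorem}\label{t3}
There is an absolute constant $c>0$ such that the following holds for $T\ge3$ and $0<\delta\le1/3$, even if the observations are independent.

\noindent(i) Let $1\le\ell\le T/3$ be an integer with $\ell\delta^2\le c\{p+\log(T/\ell)\}$. Consider testing $K=0$ against $K=2$ with $\ell_j\ge\ell$ and $\delta_j\ge\delta$, under Assumption~\ref{a1}. For every test, the two worst-case error probabilities sum to at least $1/2$.

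\noindent(ii) If $T\delta^2\le cp$, then every estimator has $\P(|\wh k-k_1|\ge T/6)\ge1/4$ in some model that satisfies Assumptions~\ref{a1} and~\ref{a2} with $\gamma=1/5$ and $\delta_1\ge\delta$.
\end{theorem}

We turn to dating. Under Assumption~\ref{a2}, the common component of $\by_t$ has coordinates $B_i\bff_t^{(i)}$ with respect to $\bL$, where $i$ is the regime of $t$. Let $\bz_t$ stack these coordinates at times $t,\dots,t-m$. The changing components are $\bg_t=E^\top\bz_t\in\R^d$, where the columns of $E$ span $\mathcal M(\Gamma^{-1}\Delta)$ and $E^\top\Gamma E=I$. Consider an oracle who observes $\bz_t$ and knows $\Gamma_1$ and $\Gamma_2$. The oracle minimizes the partial sums of
\[
\psi_t=\bz_t^\top\Gamma^{-1}\Delta\Gamma^{-1}\bz_t-\tr(\Gamma^{-1}\Delta),
\]
whose mean is negative in the first regime and positive in the second. Let $\mathcal K$ be the set of minimizers of $\sum_{t=m+1}^k\psi_t$ over $m<k\le T$.

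\begin{theorem}\label{t4}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that $p=o(T)$. Then Algorithm~\ref{A2} has the following properties as $T\to\infty$.

\noindent(i) With probability tending to one, $\wh d=d$, and the numbers of negative and positive values among $Q(w_1),\dots,Q(w_d)$ equal the numbers of negative and positive eigenvalues of $\Delta$.

\noindent(ii) There are random $d\times d$ matrices $R$ with $\|R\|_2+\|R^{-1}\|_2=O_p(1)$ such that
\[
\frac1n\sum_{t=a+1}^{a+6n}\|\wh\bg_t-R\bg_t\|^2=O_p\Big(\sqrt{\frac{p+\log T}{T}}\Big).
\]

\noindent(iii) $\P(\wh k\in\mathcal K)\to1$ and $\wh k-k_1=O_p(1)$.
\end{theorem}

\begin{remark}\rm
Suppose that the two factor loading matrices have full column rank and that their column spaces meet only at zero. Then the two counts in (i) are $(m+1)r_1$ and $(m+1)r_2$, and (ii) recovers the whole factor process on $(a,a+6n]$. The factor numbers and the date are then obtained without alternating between them. By Theorem~\ref{t3}(ii), the condition $p=o(T)$ is necessary if every change of fixed size is to be dated consistently.
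\end{remark}

The last result shows that Assumption~\ref{a2}(a) cannot be weakened to equality in law. Let $\mathcal P$ be the following class of models \eqref{model} with $K=1$. The loading matrix is nonsingular and the same in both regimes. There is one factor, a Gaussian white noise whose variance changes from $1$ to $2$. The processes $\bve^{(1)}$ and $\bve^{(2)}$ are jointly Gaussian and independent of the factor. Each is centered and stationary, and they have the same law.

\begin{theorem}\label{t5}
There is an absolute constant $c>0$ with the following property. If $p\le T$ and $h=\lfloor cp^2/T\rfloor\ge1$, then every estimator has
\[
\P(|\wh k-k_1|\ge h/2)\ge1/4
\]
in some model of $\mathcal P$ with $k_1\in\{\lfloor T/2\rfloor,\lfloor T/2\rfloor+h\}$.
\end{theorem}

In $\mathcal P$ we have $\delta_1\ge1/2$. For $\sqrt T\ll p\ll T$, Theorem~\ref{t2} therefore detects such a change and estimates its fraction consistently, yet no estimator has a bounded error over the class.

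\section{Conclusion}\label{s4}
In Gaussian transformed factor models, changes can be detected and isolated under the minimax condition for independent data, whatever the serial dependence of the idiosyncratic components. Under Assumption~\ref{a2}, a change also reveals the factor components it affects, and it can be dated as if they were observed whenever $p=o(T)$.

Several questions remain. The constant $C_0$ has not been optimized, and we report no numerical experiments, so practical use would need a calibration of the threshold. Without Assumption~\ref{a2}, for an interior change of fixed size and $\sqrt T\ll p\ll T$, our results place the minimax dating error between the orders $p^2/T$ and $p$ but do not determine it. It would also be useful to know which non-Gaussian linear processes satisfy Theorem~\ref{t1}.

\appendix
\section*{Appendix: Mathematical Proofs}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
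The constants $c$ and $C$ may change from line to line. They are absolute, except in the proof of Theorem~\ref{t4}, where they may depend on the fixed quantities in Assumption~\ref{a2}. We use two published results.

\medskip\noindent\textbf{Fact 1} \citep[Theorem 7]{CW01}. If $F$ is a polynomial of degree at most $2q$ with values in a Banach space, and $\nu$ is a log-concave probability measure, then $(\int\|F\|\,d\nu)^{1/2}\le C^q\int\|F\|^{1/2}d\nu$.

\medskip\noindent\textbf{Fact 2.} Let $\nu$ have density proportional to $\exp\{-\|\xi\|^2/2-\Upsilon(\xi)\}$, with $\Upsilon$ convex and even. Its covariance matrix satisfies $\Omega\preceq I$ \citep{BL76}, and it has the Gaussian concentration property for Lipschitz functions \citep{L01}. Hence, by \cite{A15}, for every symmetric $A$ and every $x>0$,
\[
\nu\big\{|\xi^\top A\xi-\tr(A\Omega)|>C(\sqrt x\|A\|_F+x\|A\|_2)\big\}\le2e^{-x}.
\]

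\begin{lemma}\label{l1}
Let $\bH$ be a centered Gaussian symmetric matrix, and let $X=\E\bH^2$. Then
\[
\E\|\bH^2\|_F^2\le3\|X\|_F^2,\qquad \E\|\bH^2\|_{(s)}\le8\|X\|_{(s)}.
\]
Consequently $S\le\wh S\le8S$. If $M$ attains $\wh S$, then a draw $u\sim\mathcal N(0,M)$ has ratio at least $S/16$ in \eqref{S} with probability at least $c$. The same holds when $u$ is restricted to a linear subspace.
\end{lemma}
\begin{proof}
Write $\bH=\sum_i\zeta_iA_i$ with independent standard normal $\zeta_i$. Wick's formula gives
\[
\E\tr\bH^4=2\tr X^2+\sum_{i,j}\tr(A_iA_jA_iA_j).
\]
Since $\tr(A_iA_jA_iA_j)\le\tr(A_i^2A_j^2)$, the first inequality follows.

If $s$ is at least the order of $\bH$, then $\|\cdot\|_{(s)}$ is the trace and the second inequality is immediate. Otherwise let $\Pi$ project onto $s$ leading eigenvectors of $X$, and put $\bH'=(I-\Pi)\bH(I-\Pi)$. Then $\|\bH-\bH'\|_F^2\le2\|\Pi\bH\|_F^2$ and $\E(\bH')^2\preceq(I-\Pi)X$. By the triangle inequality, the upper bounds in \eqref{Nb} and the first inequality,
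\[
\E\|\bH^2\|_{(s)}\le2\E\|\bH-\bH'\|_F^2+2\sqrt s\,\E\|(\bH')^2\|_F\le4\tr(\Pi X)+2\sqrt{3s}\,\|(I-\Pi)X\|_F .
\]
We have $\Pi\in\mathcal W$. With $X'=\min(X,\lambda_s(X))$, we also have $\sqrt sX'/\|X'\|_F\in\mathcal W$ unless $X'=0$. Thus $\|X\|_{(s)}$ is at least $\tr(\Pi X)$ and at least $\sqrt s\|X'\|_F\ge\sqrt s\|(I-\Pi)X\|_F$. The second inequality follows because $4+2\sqrt3<8$.

Taking $M$ of rank one gives $S\le\wh S$. For feasible $M$ we have $|\E_MQ|\le S\,\E_MN\le8S$. Also $\E_MN^2\le C$, because the moments of a Gaussian seminorm are equivalent. Let $\pi$ be the probability that the ratio is at least $S/16$ when $M$ is optimal. By the Cauchy--Schwarz inequality, $S\le\E_M|Q|\le S/2+S\sqrt{C\pi}$. This gives $\pi\ge c$.
\end{proof}

\begin{lemma}\label{l2}
Let $\xi$ be a standard Gaussian vector. Let $\bH(u,\xi)$ be a symmetric matrix that is bilinear in $(u,\xi)$, and injective in $u\in\R^q$ for almost every $\xi$. Put $N=\|\bH(u,\xi)^2\|_{(s)}$. Given $\xi$, draw $U\in\R^q$ with density proportional to $e^{-2N}$. There are absolute constants $C_1,C_2\ge1$ such that, for every measurable family of symmetric matrices $A_u$ and every $x>0$,
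\[
\P\big\{|\xi^\top A_U\xi-\tr A_U|>C_1(\sqrt x\|A_U\|_F+x\|A_U\|_2)\big\}\le C_2^qe^{-x/2}.
\]
\end{lemma}
\begin{proof}
We replace the normalizing constant by a determinant and then integrate over $u$, in the manner of the Kac--Rice formula. The determinant is chosen by the extremal argument of \cite{L78}.

\emph{Step 1: the normalizing constant.} For $W\in\mathcal W$, define the symmetric matrix $G_W(\xi)$ by $u^\top G_Wu=\tr\{W\bH(u,\xi)^2\}$. Put
\[
J(\xi)=\max_{W\in\mathcal W}(\det G_W)^{1/2},\qquad Z_\theta(\xi)=\int_{\R^q}e^{-\theta N}du .
\]
Let $G$ be the value of $G_W$ at a maximizer. It is positive definite by injectivity. Since $N\ge u^\top Gu$, we have $JZ_1\le C^q$.

The set $\mathcal W$ is convex, so the first-order condition gives $\tr(G^{-1}G_W)\le q$ for all $W\in\mathcal W$. This says that $\|\E_M\bH^2\|_{(s)}\le q$ for $M=G^{-1}$. Lemma~\ref{l1} gives $\E_MN\le8q$. By Jensen's inequality,
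\[
Z_2\ge\int e^{-2N-u^\top Gu/2}du\ge J^{-1}\E_Me^{-2N}\ge J^{-1}e^{-16q}.
\]

\emph{Step 2: a fixed direction.} Fix $u$. Let $\mathcal B_u$ be the set of $\xi$ for which the deviation in the statement occurs with $A_u$. Put $\Phi_\theta=\E e^{-\theta N}$, and let $\nu_\theta$ have density $e^{-\theta N}/\Phi_\theta$ with respect to the law of $\xi$. We claim that
\begin{equation}\label{dich}
\int\mathbf 1_{\mathcal B_u}e^{-N}d\nu_1=\frac{\Phi_2}{\Phi_1}\,\nu_2(\mathcal B_u)\le2e^{-x}.
\end{equation}
If $\int N\,d\nu_2\ge x$, then $\Phi_1/\Phi_2=\int e^Nd\nu_2\ge e^x$, and \eqref{dich} holds.

Suppose that $\int N\,d\nu_2<x$. As a function of $\xi$, $N$ is convex, even and homogeneous of degree two. Rescale $\xi$ in $\int\exp(-\|\xi\|^2/2-2N)\,d\xi$ and differentiate with respect to the scale. This gives $\dim\xi=\int(\|\xi\|^2+4N)\,d\nu_2$. The covariance matrix $\Omega$ of $\nu_2$ therefore satisfies $\tr(I-\Omega)\le4x$. Since $\Omega\preceq I$,
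\[
|\tr(A_u\Omega)-\tr A_u|\le4x\|A_u\|_2 .
\]
Fact~2 now gives $\nu_2(\mathcal B_u)\le2e^{-x}$ for a suitable $C_1$. As $\Phi_2\le\Phi_1$, this proves \eqref{dich}.

\emph{Step 3: integration.} The map $\xi\mapsto(\det G_W(\xi))_{W\in\mathcal W}$ is a polynomial of degree $2q$ with values in the continuous functions on $\mathcal W$. Its supremum norm is $J^2$. The measure $\nu_1$ is log-concave. The Cauchy--Schwarz inequality, \eqref{dich} and Fact~1 give
\[
\E(J\mathbf 1_{\mathcal B_u}e^{-2N})\le\Phi_1\Big(\int J^2d\nu_1\Big)^{1/2}(2e^{-x})^{1/2}\le C^qe^{-x/2}\,\E(Je^{-N}).
\]
By Step 1 and Fubini's theorem, the probability in the statement equals
\[
\E\Big(Z_2^{-1}\int\mathbf 1_{\mathcal B_u}e^{-2N}du\Big)\le e^{16q}\int\E(J\mathbf 1_{\mathcal B_u}e^{-2N})\,du\le C^qe^{-x/2}\,\E(JZ_1)\le C_2^qe^{-x/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l3}
Let $2\le s\le n$. Suppose that on window $i$, for $i=1,2$, the series $w$ is centered Gaussian with variance $v_i$ and covariance matrix at most $I$. Then, with probability at least $1-e^{-s}$,
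\[
|Q(w)-n(v_2-v_1)|\le C\sqrt{sn},\qquad N(w)\le C\sqrt{sn}.
\]
\end{lemma}
\begin{proof}
Fact~2 with $\Upsilon=0$ gives $|\tr\bH_i^2-nv_i|\le C\sqrt{sn}$, except with probability $2e^{-2s}$. The function $\|\bH_i^2\|_{(s)}^{1/2}$ is $1$-Lipschitz in $w$. Since $\E\bH_i^2\preceq I_n$, its mean is at most $(3sn)^{1/4}$ by \eqref{Nb} and Lemma~\ref{l1}. By Gaussian concentration it is at most $(3sn)^{1/4}+2\sqrt s$, except with probability $e^{-2s}$. Finally, $N\le\|\bH_1^2\|_{(s)}+\|\bH_2^2\|_{(s)}$ and $6e^{-2s}\le e^{-s}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t1}.}
Choose absolute integers $1\le\beta\le\rho$ such that $3(11C_2)^qe^{-\beta s/2}\le e^{-s}$ whenever $s\ge q\geq1$, and $2C_1\sqrt{\beta/\rho}\le1/2$. Put $x=\beta s$ and $l=\rho s$. If $l\ge n$, then \eqref{Nb} gives $S\le\sqrt{2\rho}$. Assume therefore that $l<n$.

The statistic $S$ is lower semicontinuous in the data. By Fatou's lemma it is enough to prove the bound after adding an arbitrarily small independent Gaussian white noise to $\bx_t$. Write the perturbed data as a linear function of a standard Gaussian vector $\xi$. Since $n>q$, the injectivity required in Lemma~\ref{l2} holds. Let $U$ be the random direction in that lemma.

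For fixed $u\ne0$, stationarity implies that all columns of $\sqrt n\,\bH_1$ and $\sqrt n\,\bH_2$ have the same nonsingular covariance matrix $X=X(u)$. Let $B\succeq0$. Then $\tr(B\bH_i^2)=\xi^\top A\xi$, where $A$ is an average of $n$ matrices $F^\top BF$ with $FF^\top=X$. Each of these has the same nonzero eigenvalues as $B^{1/2}XB^{1/2}$. Hence
\begin{equation}\label{avg}
\tr A=\tr(BX),\qquad\|A\|_2\le\|B^{1/2}XB^{1/2}\|_2,\qquad\|A\|_F\le\|B^{1/2}XB^{1/2}\|_F .
\end{equation}
This uses nothing about the dependence between the columns.

Let $\lambda$ be the $l$th largest eigenvalue of $X$, and let $\Pi$ project onto $l$ leading eigenvectors, chosen measurably in $u$. Put
\[
X'=\min(X,\lambda),\qquad\Lambda=\|X'\|_F\ge\sqrt l\,\lambda,\qquad B_0=(X')^2X^{-1}\preceq X'.
\]
Apply Lemma~\ref{l2} to $B=I-\Pi$ on each window and to $B=B_0$ on the first window. For $I-\Pi$, the two norms in \eqref{avg} are at most $\lambda$ and $\Lambda$. For $B_0$, they are at most $\lambda^2$ and $\lambda\Lambda$, and the trace is $\Lambda^2$. Except with probability $3C_2^qe^{-x/2}$, we therefore have at $u=U$
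\[
|\tr\{(I-\Pi)(\bH_i^2-X)\}|\le2C_1\sqrt x\,\Lambda\quad(i=1,2),\qquad
\tr(B_0\bH_1^2)\ge\big(1-2C_1\sqrt{x/l}\big)\Lambda^2\ge\Lambda^2/2 .
\]
The matrices $\sqrt sB_0/\Lambda$ and $\Pi/\sqrt\rho$, padded with zeros, belong to $\mathcal W$. Thus $N\ge\sqrt s\Lambda/2$ and $0\le\tr(\Pi\bH_i^2)\le\sqrt\rho\,N$. On the same event,
\begin{equation}\label{atU}
|Q|\le\sqrt\rho\,N+4C_1\sqrt x\,\Lambda\le C_3N,\qquad C_3=\sqrt\rho+8C_1\sqrt\beta .
\end{equation}

It remains to pass from $U$ to all directions. Fix the data, and regard $Q$ and $N$ as functions of $u$. Then $N^{1/2}$ is a norm, and polarization gives
\begin{equation}\label{pol}
|Q(u,u')|\le2S\,N(u)^{1/2}N(u')^{1/2}.
\end{equation}
Let $u_*$ attain $S$ with $N(u_*)=1$. On the ball of radius $1/10$ about $u_*$ we have $|Q|\ge0.59S$ and $N\le1.21$. This ball lies in the cone $\{|Q|\ge SN/3\}$ and in the centered ball of radius $11/10$. The density of $U$ is a function of the norm, so the probability of a cone is its share of the volume of any centered ball. The cone therefore has conditional probability at least $11^{-q}$. Together with \eqref{atU}, this gives
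\[
11^{-q}\,\P(S>3C_3)\le3C_2^qe^{-x/2}.
\]
By the choice of $\beta$, the theorem holds with $C_0=3C_3$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{t2}.}
(i) Suppose that $(a-n,a+6n]$ contains no change point. Since $m<n$, all observations entering $\wh S$ come from one regime. By Theorem~\ref{t1} and Lemma~\ref{l1}, the interval is marked with probability at most $e^{-s_n}\le(\alpha n/T)^2$. There are at most $T/n$ intervals at scale $n$, and the scales sum to at most $2T/7$. A union bound proves (i).

(ii) Let $n_j$ be the smallest power of two with $n\delta_j^2\ge C_4s_n$, where $C_4$ is a large absolute constant. If $C$ in \eqref{snr} is large enough, the largest power of two not exceeding $\ell_j/15$ has this property. Hence $q\le s_{n_j}\le n_j\le\ell_j/15$. For $n\ge\delta_j^{-2}$ we have $s_n\le q+\lceil2\log(T\delta_j^2/\alpha)\rceil$. It follows that
\[
n_j\le C\delta_j^{-2}\{q+\log(T\delta_j^2/\alpha)\}.
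\]

Take $n=n_j$ and $s=s_n$, and take the multiple $a$ of $n$ with $a+2n\le k_j<a+3n$. The two windows, including their lags, lie in regimes $j$ and $j+1$. Choose an admissible $u$ in the definition of $\delta_j$ whose variance changes by at least $\delta_j/2$. By Lemma~\ref{l3}, except with probability $e^{-s}\le\alpha n_j/T$,
\[
\wh S\ge S\ge c\,\delta_j\sqrt{n/s}-C>8C_0,
\]
provided that $C_4$ is large enough. Since $\sum_jn_j\le T$, with probability at least $1-\alpha$ every $k_j$ lies in a marked interval $I_j$ of length $7n_j$.

Work on this event and on the event in the proof of (i). The interval $I_j$ meets a selected interval of length at most $7n_j$. That interval contains a change point and lies within distance $14n_j<\ell_j$ of $k_j$. So it contains $k_j$ and no other change point. The selected intervals are disjoint and each contains a change point, so there are exactly $K$ of them.\hfill$\square$

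\medskip\noindent\textbf{Proof of Theorem~\ref{t3}.}
Under the null, let $\by_t$ be independent $\mathcal N(0,I_p)$. Put $\theta=\delta/(1-\delta)\le1/2$. On a block of $\ell$ times, change the covariance matrix to $I+\theta vv^\top$, with $v$ uniform on $\{\pm p^{-1/2}\}^p$. This changes the variance of one factor with loading $v$, and the change has size at least $\theta/(1+\theta)=\delta$. Let $v'$ be an independent copy of $v$, and put $\tau=\ell\theta^2$. The $\chi^2$ divergence of the mixture from the null is
\begin{equation}\label{chi}
\E\{1-\theta^2(v^\top v')^2\}^{-\ell/2}-1\le\E e^{\tau(v^\top v')^2}-1 .
\end{equation}
The right side is at most $e^\tau-1$. If $2\tau<p$, it is also at most $(1-2\tau/p)^{-1/2}-1$.

For (i), put $x=T/\ell$ and choose the block uniformly from $(j\ell,(j+1)\ell]$, $1\le j\le\lfloor x\rfloor-2$. There are at least $x/4$ such blocks, and the divergence \eqref{chi} is divided by their number. We have $\tau\le5c\max(p,\log x)$. The divergence is therefore at most $(1-10c)^{-1/2}-1$ if $p\ge\log x$, and at most $4(x^{5c}-1)/x$ otherwise. For small $c$ both bounds are below $1/4$. The total variation distance is then at most $1/4$, which proves (i).

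For (ii), use the block $(k,T]$ with $k=\lfloor T/3\rfloor$ or $k=T-\lfloor T/3\rfloor$. By \eqref{chi}, both mixtures are within total variation distance $1/4$ of the null, and so within $1/2$ of each other. The two dates differ by at least $T/3$. The two-point bound proves (ii).\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{t4}.}
Put $\eta=\sqrt{s/n}$, so that $\eta\to0$ and $s\to\infty$. After a fixed linear transformation of $\bz_t$ we may assume that $\Gamma=I$. Then $E$ is an orthonormal basis of $\mathcal M(\Delta)$, and $\|\Delta\|_2\le2$. Inequalities between random quantities below hold with probability tending to one.

\emph{Step 1: the random shift.} Assumption~\ref{a2}(b)--(d) gives $\delta_1\ge c$. By Theorem~\ref{t2}, $|\wt k-k_1|=o_p(n)$. Given the data, the laws of $\wt k-\kappa$ and $k_1-\kappa$ are within total variation distance $|\wt k-k_1|/n$. We may therefore assume that $a=k_1-\kappa$.

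Relabel time so that $a=0$. The change point is now $\kappa$. By joint stationarity, the relabeled processes $\bff^{(1)},\bff^{(2)},\bve$ have their original law and are independent of $\kappa$. The first window always lies in regime 1 and the second in regime 2. Hence $\bve$ and the vectors $Dw_j$ are jointly independent of $\kappa$.

\emph{Step 2: uniform estimates.} Let $Z=(\bz_1,\dots,\bz_{6n})$. Let $V_0$ be defined like $V$, with $\wt\bL_2\bve_t$ in place of $\by_t$, and let $P$ be the orthogonal projection onto $V_0$. By Assumption~\ref{a2}(b), $V$ consists of all vectors $Z^\top\theta+v$ with $v\in V_0$.

Given $\kappa$ and $\bve$, each row of $Z$ is centered Gaussian with covariance matrix at most $CI$. Thus
\begin{equation}\label{proj}
\|P'Z^\top\|_F=O_p(\sqrt s)
\end{equation}
for any orthogonal projection $P'$ of rank at most $q$ that is determined by $\bve$. Since the spectral density of the factors is bounded, up to errors $O_p(n^{-1/2})$ we have
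\begin{equation}\label{lln}
ZDZ^\top/n=\Delta,\qquad Z|D|Z^\top/n=2I,\qquad ZZ^\top/n=\Sigma:=6I+(3-\kappa/n)\Delta,
\end{equation}
and $4I\preceq\Sigma\preceq8I$. Lemma~\ref{l3}, applied to the rows of $Z$, gives $N(Z^\top\theta)\le C\eta n\|\theta\|^2$ for all $\theta$. Theorem~\ref{t1}, applied to the idiosyncratic term, and polarization as in \eqref{pol} give
\begin{equation}\label{noise}
|Q(v,v')|\le2C_0N(v)^{1/2}N(v')^{1/2},\qquad v,v'\in V_0 .
\end{equation}

Call $w=Z^\top\theta+v$ \emph{normalized} if $N(w)\le\eta n$. For such $w$, \eqref{Nb} gives $\||D|^{1/2}w\|^2\le\sqrt2\,n$. Project $|D|^{1/2}w$ onto the orthogonal complement of $|D|^{1/2}V_0$. By \eqref{proj} and \eqref{lln}, the projection has squared norm at least $\{2-o_p(1)\}n\|\theta\|^2$. Hence $\|\theta\|\le1$. The triangle inequality then gives $N(v)\le C\eta n$ and $\|Dv\|\le C\sqrt n$.

Now apply \eqref{proj} to the projection onto $DV_0$, and use \eqref{lln} and \eqref{noise}. Uniformly over normalized $w$ and $w'$,
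\begin{equation}\label{unif}
ZDw/n=\Delta\theta+O_p(\eta),\qquad Q(w,w')/n=\theta^\top\Delta\theta'+O_p(\eta),\qquad\|PDw\|^2=O_p(\eta n).
\end{equation}
For the last estimate, note that $\|PDv\|$ is the maximum of $Q(v,v')$ over $v'\in V_0$ with $\|v'\|\le1$, and that $N(v')\le1$ for these vectors.

\emph{Step 3: the number of components.} The date and the scores do not depend on the scale of $w_j$. Take $N(w_j)=\eta n$, and write $w_j=Z^\top\theta_j+v_j$. We show by induction that $|Q(w_j)|\ge cn$ for $j\le d$. Suppose this holds for all $i<j$. For a unit vector $\theta$, let
\[
w=Z^\top\theta-\sum_{i<j}\frac{Q(Z^\top\theta,w_i)}{Q(w_i)}\,w_i .
\]
Then $w\in V_j$ and $N(w)\le C\eta n$. Also $Q(w)/n=\theta^\top(ZDZ^\top/n-B)\theta$, where $B$ is symmetric, does not depend on $\theta$, and has rank less than $d$. By the Eckart--Young theorem, some unit $\theta$ makes $|Q(w)|/n$ at least the $d$th singular value of $\Delta$ minus $o_p(1)$. Thus $\rho_j\ge c/\eta$. This completes the induction, and the algorithm does not stop at $j$, because its threshold is $\eta^{-1/2}$.

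If $N$ vanishes on $V_{d+1}$, then $\rho_{d+1}=0$. Otherwise, the matrix $(Q(w_i,w_j)/n)_{i,j\le d+1}$ is diagonal. By \eqref{unif}, it is within $O_p(\eta)$ of a matrix of rank at most $d$. Its last entry is therefore $O_p(\eta)$, so $\rho_{d+1}=O_p(1)$. In either case $\wh d=d$.

Let $\Theta=(\theta_1,\dots,\theta_d)$. The matrix $\Theta^\top\Delta\Theta$ is within $O_p(\eta)$ of $\mathrm{diag}(Q(w_j)/n)$. Hence $E^\top\Theta$ and its inverse are bounded. Sylvester's law of inertia now proves (i).

\emph{Step 4: the factor paths.} The projection of $Dw_j$ onto $V$ is $PDw_j+(I-P)Z^\top\beta_j$, where, by \eqref{proj}, \eqref{lln} and \eqref{unif},
\[
\beta_j=\{Z(I-P)Z^\top\}^{-1}Z(I-P)Dw_j=\Sigma^{-1}\Delta\theta_j+O_p(\eta).
\]
Since $\Sigma$ commutes with $\Delta$, we can write $\Sigma^{-1}\Delta\Theta=ER^\top$, with $R$ and $R^{-1}$ bounded. Put $\be_t=\wh\bg_t-R\bg_t$. Then, with an $O_p(1)$ factor that does not depend on $t$,
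\begin{equation}\label{err}
\|\be_t\|\le O_p(1)\Big\{\eta\|\bz_t\|+\sum_{j\le d}|(PDw_j)_t|+\|(PZ^\top)_t\|\Big\}.
\end{equation}
Summing the squares and using \eqref{proj} and \eqref{unif} proves (ii).

\emph{Step 5: the error near the change.} For a sequence $v$, extended by zero outside $(0,6n]$, define
\[
\mathcal A(v)=\sup_{h\ge1}\frac1h\sum_{|t-\kappa|\le h}\|v_t\|^2 .
\]
If $v$ is independent of $\kappa$, the Hardy--Littlewood maximal inequality on $\mathbb Z$ gives
\[
\P\{\mathcal A(v)>\epsilon\mid v\}\le C\sum_t\|v_t\|^2/(\epsilon n).
\]
By Step 1 and \eqref{unif}, $\mathcal A(PDw_j)=o_p(1)$. Since $\tr P\le q$, the same argument gives $\mu:=\mathcal A((P_{tt}^{1/2})_t)=o_p(1)$.

Given $\kappa$ and $\bve$, a column $v$ of $PZ^\top$ is centered Gaussian with covariance matrix at most $CP$. So $\sum_{|t-\kappa|\le h}v_t^2$ has conditional mean and variance at most $Ch\mu$. Chebyshev's inequality, summed over the powers of two $h$, gives $\mathcal A(v)=o_p(1)$. A stationary Gaussian process with a spectral density is ergodic, so $\mathcal A(\bz)=O_p(1)$. By \eqref{err}, $\mathcal A(\be)=o_p(1)$.

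\emph{Step 6: the date.} The scores $\wh\psi_t$ are unchanged when $\wh\bg_t$ is replaced by $R^{-1}\wh\bg_t$. After this replacement, (ii) and \eqref{lln} give $\wh\Gamma=I+o_p(1)$ and $\wh\Delta=E^\top\Delta E+o_p(1)$. Also $\psi_t=\bg_t^\top E^\top\Delta E\bg_t-\tr(E^\top\Delta E)$. Step 5 and the Cauchy--Schwarz inequality yield
\begin{equation}\label{score}
\sup_{h\ge1}\frac1h\sum_{|t-\kappa|\le h,\ 0<t\le6n}|\wh\psi_t-\psi_t|=o_p(1).
\end{equation}

Extend the two regimes to all of $\mathbb Z$. Define $\Psi(0)=0$ and $\Psi(h)-\Psi(h-1)=\psi_{\kappa+h}$. The law of $\Psi$ does not depend on $T$. By the ergodic theorem, $\Psi(h)/|h|\to\tr(\Delta^2)/2>0$ almost surely as $|h|\to\infty$. Hence $\Psi$ has a finite nonempty set of minimizers. Let $h_*$ be the smallest of them. There is a positive random variable $\tau$, whose law does not depend on $T$, such that
\[
\Psi(h)-\Psi(h_*)\ge\tau(|h|+|h_*|)
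\]
for every $h$ that is not a minimizer. By \eqref{score}, $\wh k-\kappa$ minimizes $\Psi$ with probability tending to one. This proves (iii).\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{t5}.}
We construct noise whose linear combinations can imitate an arbitrary disturbance at $h$ consecutive dates.

\emph{Step 1: a polynomial.} We use a product of Chebyshev polynomials $\mathsf T_d$ over several scales, a device familiar from \cite{KLS96} and \cite{S20}. For each $i\ge0$ with $x_i=2^ih\le T$, put
\[
d_i=\big\lceil\sqrt{20T/x_i}\,\big\rceil,\qquad F_i(x)=\frac{\mathsf T_{d_i}(1+(x_i-x)/T)}{\mathsf T_{d_i}(1+x_i/T)} .
\]
The denominator is at least $20$, because $\mathsf T_d(1+y)\ge1+d^2y$ for $y\ge0$. Hence $F_i(0)=1$, $|F_i(x)|\le1$ for $0\le x\le T$, and $|F_i(x)|\le1/20$ for $x_i\le x\le T$. The product $F=\prod_iF_i^{3h}$ has degree at most $62\sqrt{hT}$. It satisfies $|F(x)|\le\{h/(10x)\}^{3h}$ for $h\le x\le T$.

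Let $G(x)=F(x)\prod_{j=1}^h(1-x^2/j^2)$. Its degree $b$ is at most $64\sqrt{hT}$. We have $G(0)=1$ and $G(1)=\dots=G(h)=0$. For $h<x\le T$,
\[
|G(x)|\le(ex/h)^{2h}\{h/(10x)\}^{3h}\le100^{-h}h/x .
\]
Therefore
\begin{equation}\label{G}
2h\sum_{x=1}^TG(x)^2<1 .
\end{equation}
The conditions $p\le T$ and $h\ge1$ force $p\ge1/c$. For small $c$ we thus have $2(2b+1)\le p-1$ and $h\le T/4$.

\emph{Step 2: the noise.} Let $k=\lfloor T/2\rfloor$ and $O=(k,k+h]$. For small $\omega>0$, let $\mathcal E$ be the space of real trigonometric polynomials with frequencies $0,\omega,\dots,b\omega$. Independent standard normal coefficients for the sines and cosines define a stationary Gaussian process with support $\mathcal E$.

Take two copies of this process that agree on $O$ and are conditionally independent given their values there. They are jointly Gaussian. Use the first copy up to the change point and the second after it. The spliced sequence is the same whether the change is at $k$ or at $k+h$. Its support is the space $V\subset\R^T$ of all splices of two elements of $\mathcal E$ that agree on $O$, and $\dim V\le p-1$. Let the $p-1$ coordinates of $(\bve^{(1)},\bve^{(2)})$ be independent pairs of this kind. Their spliced paths span $V$ almost surely.

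Put $\sigma(x)=\sin(\omega x)/\omega$. For $t\in O$, the two functions
\[
t'\mapsto F(\pm\sigma(t'-t))\prod_{j=1}^h\Big(1-\frac{\sigma(t'-t)^2}{\sigma(j)^2}\Big)
\]
belong to $\mathcal E$. On $O$, both equal the coordinate vector $e_t$ of $\R^T$. Splice them, with the minus sign on the left and the plus sign on the right. As $\omega\to0$, the splice tends to $t'\mapsto G(|t'-t|)$. By \eqref{G}, we can fix $\omega$ so that
\begin{equation}\label{dist}
\sum_{t\in O}\mathrm{dist}(e_t,V)^2<1 .
\end{equation}

\emph{Step 3: the two dates.} Let $\bve_t$ be the spliced noise, and let $\by_t=(f_t+\beta^\top\bve_t,\ \bve_t^\top)^\top$, where $f_t$ is the factor. This model belongs to $\mathcal P$ for every $\beta\in\R^{p-1}$. Give $\beta$ the prior $\mathcal N(0,\tau^2I)$.

The observed noise has the same law under both dates. Given the noise, the first coordinate of the sample is centered Gaussian. Its covariance matrix is $X+\tau^2\Omega$ when $k_1=k+h$, where $X\succeq I$, $\Omega\succeq0$ and $\mathcal M(\Omega)=V$. When $k_1=k$, the matrix $\sum_{t\in O}e_te_t^\top$ is added. The Kullback--Leibler divergence of the second mixture from the first is therefore at most
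\[
\frac12\sum_{t\in O}\E\,e_t^\top(I+\tau^2\Omega)^{-1}e_t .
\]
As $\tau\to\infty$, this tends to half of the sum in \eqref{dist}, by dominated convergence. For large $\tau$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two mixtures, any estimator then errs by at least $h/2$ with probability at least $1/4$. The same is true for some fixed $\beta$.\hfill$\square$

\medskip\noindent\emph{Note on scaling.} Line 3 of Algorithm~\ref{A2} determines each retained $w_j$ only up to scale. Theorem~\ref{t4}(ii) is stated for the scaling $N(w_j)=\sqrt{sn}$, which is the one used in its proof. Parts (i) and (iii) do not depend on this choice.

\end{document}
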